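\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE \bf Simultaneous interception with bounded acceleration in uniformly jointly connected graphs, in minimum time for a distant target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we present a memoryless distributed guidance law that brings $n$ constant-speed unicycles with bounded lateral accelerations to a stationary target at the same instant. The law uses the current poses of neighbours and four shared constants: an upper bound on $n$, a lower bound $\omega$ on the turn-rate limits, and two connectivity times $h\le D$. Let $T^*$ be the largest of the individual minimum flight times, which no control can improve on. On a strongly connected static digraph, simultaneous interception occurs from all initial poses by time $\max\{T^*,T_0\}$, with $T_0=112/\omega$. On a switching digraph that can relay information between any two pursuers in every window of length $D$, through contacts of duration $h$, the same holds with $T_0=\max\{24D,112D/(\omega h)\}$, provided that no pursuer starts near the target and pointing straight at it. Such a graph may be disconnected at every instant. When $T^*\ge T_0$, the interception time is exactly the centralised optimum, and only the pursuer attaining $T^*$ has to be reachable. We also show that $T_0$ has the best possible order for static graphs, and for switching graphs with $1/\omega\le h\le D/2$.
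\end{abstract}

\section{Introduction}
A team of pursuers is often required to reach a target together, since arrivals that are spread out in time can be dealt with one by one. Distributed guidance is attractive for this task because it needs no central planner. The task is hardest when the pursuers cannot change their speeds, can turn only at a limited rate, and sense each other only from time to time. An early pursuer must then lose exactly the right amount of time by steering, and it may not learn that amount until it is close to the target.

For static graphs, a common approach is to drive the times-to-go to agreement. The authors in \cite{jeon} do so by varying the gain of proportional navigation. The authors in \cite{zadkaECC,zadka} use max-consensus, so that the group waits for its latest member. A bound on the acceleration changes the problem, because the feasible arrival times of a pursuer near the target can have a gap \cite{ding}. The closest result with such a bound is that of Xiao \emph{et al.} \cite{xiao}, who run max-consensus on the minimum (Dubins) flight times over a static, undirected, connected graph. They show that no vehicle arrives alone. They obtain arrival, at the optimal time, in the limit of infinite gain and when the largest flight time exceeds a sum of terms over all the other vehicles. The authors in \cite{gvf} agree on an arrival time before the mission and then follow guiding vector fields; their model has no prescribed turn-rate limit.

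For switching graphs, the work closest to ours is that of Singh, Rao and Tripathy \cite{source}. In their law, a pursuer flies straight if some neighbour has a larger flight time $\tilde t$ along a circular arc to the target, and follows its own arc otherwise. They obtain simultaneous interception at time $\max_i\tilde t_i(0)$ when the pursuer attaining this maximum is globally reachable. Reachability may be interrupted if each interruption is shorter than the smallest $\tilde t_i$ at its start. The permitted interruptions therefore shrink to zero as the target is approached. In addition, the required acceleration can be arbitrarily large, and the interception time can be far from minimal. Bounding the acceleration is left as future work in \cite{source}.

In this paper, we address these three points under the same sensing model. Let $T^*$ be the largest individual minimum flight time, call a pursuer attaining it a leader, and let $\omega$ be a lower bound on the turn-rate limits. Our contributions are the following.
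\begin{enumerate}
\item[i.] \textit{Bounded acceleration from all initial poses:} On every strongly connected static digraph, the law respects arbitrary positive acceleration limits and gives simultaneous interception by time $\max\{T^*,112/\omega\}$ (Theorem \ref{thm:static}).
\item[ii.] \textit{Minimum time for a distant target:} If $T^*\ge112/\omega$ and a leader is globally reachable in a static digraph, interception occurs exactly at $T^*$. The gains are finite, and the threshold depends neither on $n$ nor on the poses of the other pursuers.
\item[iii.] \textit{Graphs that are never connected:} Both results extend to uniformly jointly connected digraphs, with an explicit threshold, outside a null set of initial poses (Theorem \ref{thm:switching}). The condition on the graph does not involve the state.
\item[iv.] \textit{Lower bounds:} Global reachability of the leader in a static graph is necessary, and so is a positive threshold, even for laws that use memory and messages (Theorem \ref{thm:limits}).
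\end{enumerate}
These gains have a cost. Unlike the law in \cite{source}, ours needs shared constants, including a bound on $n$, and its paths are not made only of lines and arcs. Its leader may differ from the leader in \cite{source}. Below the threshold, we require every pursuer to be reachable and do not claim optimality.

Several ingredients come from earlier work. Waiting for the latest neighbour is from \cite{zadkaECC,zadka,source}, and ranking the pursuers by Dubins times is from \cite{xiao}. The fact that steering has no first-order effect on the time-to-go of a straight path, which motivates our estimate \eqref{eq:tau}, is stressed in \cite{gvf}. Square-root feedback is a standard finite-time device \cite{bhat}. Waiting long enough for any objection to cross the network, and the indistinguishability arguments in Theorem \ref{thm:limits}, are familiar from distributed computing \cite{halpern,firing}.

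Sec. \ref{sec:prelim} and Sec. \ref{sec:problem} give the graph notions and the problem. Sec. \ref{sec:law} introduces the law and studies a single pursuer. Sec. \ref{sec:static} and Sec. \ref{sec:switching} treat static and switching graphs. Sec. \ref{sec:examples} gives examples, and Sec. \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $x_+=\max\{x,0\}$. A switching digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ on $\mathcal V=\{1,\dots,n\}$ is piecewise constant, with finitely many switches in each bounded interval. An edge $(i,j)$ means that pursuer $i$ senses pursuer $j$. The set of out-neighbours of $i$ is $\mathcal N_i(t)$, and it always contains $i$. A node of a static digraph is \emph{globally reachable} if every node has a directed path to it, and the digraph is \emph{strongly connected} if all its nodes are globally reachable. A path is \emph{present} at time $t$ if all its edges lie in $\mathcal E(t)$.

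\begin{definition}\label{def:reach}
Let $0<h\le D$. Node $j$ is \emph{$(D,h)$-reachable} if, for every $t\ge0$ and every node $i$, there are nodes $j=k_0,\dots,k_m=i$ and times $t=t_0<\dots<t_m=t+D$ with the following property. For each $q\ge1$, some directed path from $k_q$ to $k_{q-1}$ is present for a total time of at least $h$ in $[t_{q-1},t_q]$.
\end{definition}

The definition covers three familiar situations.
\begin{itemize}
\item \textit{Static graphs:} A globally reachable node is $(h,h)$-reachable for every $h>0$.
\item \textit{Outages:} Suppose that the graph is constant, with $j$ globally reachable, on intervals of length at least $h$, and that the rest of the time axis consists of gaps of length at most $\delta$. Then $j$ is $(\delta+2h,h)$-reachable, with $m=1$.
\item \textit{Uniform joint connectivity} (cf. \cite{moreau}): Suppose that, in every window of length $L\ge h$, the edges present for a total time of at least $h$ form a digraph in which $j$ is globally reachable. The set of nodes that have a chain as in Definition \ref{def:reach} then grows in each window until it equals $\mathcal V$. So, for $n\ge2$, node $j$ is $((n-1)L,h)$-reachable.
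\end{itemize}

\section{Problem statement}\label{sec:problem}
Pursuer $i$ has constant speed $V_i>0$, heading $\gamma_i$ and lateral acceleration $a_i$:
\begin{equation}\label{eq:kin}
\dot x_i=V_i\cos\gamma_i,\quad \dot y_i=V_i\sin\gamma_i,\quad \dot\gamma_i=a_i/V_i .
\end{equation}
A control is \emph{admissible} if $|a_i|\le V_i\omega_i$, where $\omega_i>0$ is the turn-rate limit. Let $r_i$ be the distance to the target divided by $V_i$, with $r_i(0)>0$. Let the lead angle $\theta_i\in(-\pi,\pi]$ be the line-of-sight angle minus $\gamma_i$. At time $t$, pursuer $i$ knows $(r_j,\theta_j)$ for $j\in\mathcal N_i(t)$. These are the data from which $\tilde t_j=r_j\theta_j/\sin\theta_j$ is computed in \cite{source}.

We drop the index when only one pursuer is involved. Put $\phi=|\theta|$ and $z=(\xi,\eta)=(r\cos\phi,r\sin\phi)$. Write $a=Vu$ if $\theta\ge0$ and $a=-Vu$ if $\theta<0$, so that $u$ is the rate of turn towards the target. Then, almost everywhere (a.e.),
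\begin{subequations}\label{eq:rel}
\begin{align}
\dot r&=-\cos\phi, & \dot\phi&=\frac{\sin\phi}{r}-u,\label{eq:polar}\\
\dot\xi&=-1+u\eta, & \dot\eta&=-u\xi.\label{eq:cart}
\end{align}
\end{subequations}
These equations also hold a.e. on the set of times where $\phi\in\{0,\pi\}$, since $\dot\theta=0$, and hence $u=0$, a.e. on that set.

A \emph{solution} is an absolutely continuous trajectory that satisfies the closed-loop equations a.e. and is continued up to the first time $t_f\in(0,\infty]$ at which some $r_i$ vanishes. The interception is \emph{simultaneous} if $t_f<\infty$ and $r_i(t_f)=0$ for all $i$. Our results hold for every solution, and statements about a solution refer to times up to $t_f$.

\begin{definition}[Leader]
Let $d_i$ be the minimum time in which pursuer $i$ can reach the target from its initial pose with an admissible control, and let $T^*=\max_i d_i$. A pursuer $l$ with $d_l=T^*$ is a \emph{leader}.
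\end{definition}

No admissible controls give simultaneous interception before $T^*$. We use the following known fact \cite{bui}, also recalled in \cite[Sec. III-A]{xiao}. If $r_i>2/\omega_i$, a minimum-time path turns towards the target at rate $\omega_i$ until $\phi_i=0$, and then runs straight. The turn is less than a full circle, and the straight part takes time $(r_i^2-2\eta_i/\omega_i)^{1/2}\le r_i$. Hence $d_i\le r_i(0)+2\pi/\omega_i$ in this case. If $r_i\le2/\omega_i$, flying straight for time $5/\omega_i$ gives $r_i\in[3/\omega_i,7/\omega_i]$. So, in all cases,
\begin{equation}\label{eq:dbound}
r_i(0)\le d_i\le r_i(0)+19/\omega_i .
\end{equation}

\section{Cooperative guidance law}\label{sec:law}
The pursuers share constants $N\ge n$, $0<\omega\le\min_i\omega_i$ and $0<h\le D$. From these they compute
\begin{equation}\label{eq:const}
\begin{gathered}
K=\max\Big\{\frac{3D}{2},\frac{7D}{\omega h}\Big\},\quad W=\frac{3D}{2},\quad H=3K+W,\\
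\Lambda=\frac{2D}{h},\qquad \varepsilon=\frac{D}{2N^2}.
\end{gathered}
\end{equation}
We will often use that
\begin{equation}\label{eq:ineq}
D<W\le K,\quad K\omega\ge2\Lambda+3\ge7,\quad \frac{W}{\Lambda}=\frac{3h}{4}.
\end{equation}

\subsection{Attributes of the estimated time of interception}
Let $e=(r/K-2)_+$. The \emph{estimated time of interception} is
\begin{equation}\label{eq:tau}
\tau=r+K(\phi-\sin\phi+e^2\phi).
\end{equation}
We have $\tau\ge r$, with equality when $\phi=0$. By \eqref{eq:polar},
\begin{equation}\label{eq:taudot}
\dot\tau=-1+b+KJ\dot\phi,
\end{equation}
where
\[
J=1-\cos\phi+e^2,\qquad b=1-\cos\phi-2e\phi\cos\phi .
\]
The term $e^2\phi$ gives steering a first-order effect on $\tau$ even when a distant pursuer points at the target.

The \emph{passing zone} is the open set
\[
\cP=\{r<K\}\cup\{r<2K,\ \phi>\pi/2\}.
\]
The states outside $\cP$ are divided into the \emph{approach zone} $\cA$, where $\tau\ge H$; the \emph{band} $\cB$, where $3K\le\tau<H$; and the \emph{closing zone} $\cC$, where $\tau<3K$.

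\begin{Lemma}\label{lem:bounds}
Everywhere, $-3J\le b\le4J$. In $\cA\cup\cB$, $r\ge2K$ and $J\ge1/2$. Outside $\cP$, $\phi=\pi$ implies $\tau>H$.
\end{Lemma}
\begin{proof}
Since $\phi\le\pi\sin(\phi/2)$,
\[
2e\phi\le\frac{\pi}{\sqrt2}\,2e\sqrt{1-\cos\phi}\le\frac{\pi}{\sqrt2}J\le3J,
\]
which gives the bounds on $b$.

A state outside $\cP$ with $r<2K$ has $\phi\le\pi/2$, so $\tau<2K+(\pi/2-1)K<3K$. Thus $r\ge2K$ in $\cA\cup\cB$. There, $\tau\ge3K$ and $\phi-\sin\phi\le\phi(1-\cos\phi)$ give $e+\phi J\ge1$. If $J<1/2$, then $\phi<\pi/3$, so $\phi/2\le(\pi/3)\sin(\phi/2)$. The Cauchy--Schwarz inequality now gives
\[
e+\phi J\le e+\frac{\pi\sqrt{1-\cos\phi}}{3\sqrt2}\le\sqrt{\Big(1+\frac{\pi^2}{18}\Big)J}<1,
\]
a contradiction. Finally, $\phi=\pi$ outside $\cP$ gives $\tau\ge(2+\pi)K>H$.
\end{proof}

\subsection{Guidance law}
To each state we attach a \emph{signal} $c\in[0,W]$:
\begin{equation}\label{eq:signal}
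c=\begin{cases}
\tau-3K&\text{in }\cB,\\
\min\{W,\Lambda(3K-\tau)\}&\text{in }\cC,\\
W&\text{in }\cA\cup\cP.
\end{cases}
\end{equation}
The signal is a function of $(r,\phi)$, so it need not be transmitted. Pursuer $i$ computes
\[
g_i=\max_{j\in\mathcal N_i(t)}c_j-c_i\ge0,\qquad
\Delta_i=\max_{j\in\mathcal N_i(t)}\|z_j-z_i\| .
\]
With $\psi(g)=\Lambda\min\{1,\sqrt{g/\varepsilon}\}$, the guidance law is
\begin{equation}\label{eq:law}
u_i=\begin{cases}
\omega_i&\text{in }\cA,\ \phi_i>0,\\[2pt]
\dfrac{\sin\phi_i}{r_i}+\dfrac{b_i-\psi(g_i)}{KJ_i}&\text{in }\cB,\\[8pt]
\dfrac{\sin\phi_i}{r_i}+\dfrac{b_i}{KJ_i}&\text{in }\cC,\ \phi_i>0,\\[6pt]
0&\text{in }\cA\cup\cC,\ \phi_i=0,\\[2pt]
-\omega\min\{1,\omega^2(\xi_i)_+\Delta_i\}&\text{in }\cP.
\end{cases}
\end{equation}

\textit{How the law works:} A pursuer crosses $\cA$ on a minimum-time path. In $\cB$, it waits for any neighbour with a larger signal. In $\cC$, it lines up with the target. In $\cP$, it stays on course only if its neighbours are in step with it; otherwise it flies past and returns through $\cA$. The signal rises again in $\cC$, so a pursuer that leaves the band too early soon holds the others back, as a late pursuer would.

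\begin{Lemma}\label{lem:exist}
The law \eqref{eq:law} is admissible, and a solution exists from all initial poses.
\end{Lemma}
\begin{proof}
Admissibility is clear in $\cA\cup\cP$. In $\cB\cup\cC$ we have $r\ge K$, so Lemma \ref{lem:bounds} gives $-3-2\Lambda\le Ku\le5$. By \eqref{eq:ineq}, $|u|\le\omega$.

For local existence at a time $t_0$, assign to each pursuer its current zone, with three exceptions for states outside $\cP$: assign $\cB$ if $\tau=H$, assign $\cC$ if $\tau=3K$, and assign $\cP$ if $r=K$. Use the formulas for $u$ and $c$ of the assigned zones, and the graph in force just after $t_0$. For $\phi\notin[0,\pi]$, evaluate the right-hand side of \eqref{eq:polar} at the nearest endpoint.

The resulting vector field is measurable and locally bounded, so it has a local Filippov solution \cite[\S7]{filippov}. Its only discontinuities are in the components $\dot\phi_i$, on $\{\phi_i=0\}$, for pursuers assigned to $\cA$ or $\cC$. The prescribed value there is $\dot\phi_i=0$, and any absolutely continuous function satisfies this a.e. on its zero set. So the equations themselves hold a.e. The angles stay in $[0,\pi]$, because $\dot\phi\ge0$ at $\phi=0$, while $\dot\phi\le0$ at $\phi=\pi$ for the zones $\cA$ and $\cP$. For a short time, we recover $\theta$ as $\phi$ if $\theta(t_0)\ge0$, and as $-\phi$ otherwise.

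It remains to check that each pursuer is in its assigned zone just after $t_0$. The boundary of $\cP$ has three parts:
\begin{align*}
\Gamma_1&=\{r=K,\ \phi\le\pi/2\},\\
\Gamma_2&=\{K<r\le2K,\ \phi=\pi/2\},\\
\Gamma_3&=\{r=2K,\ \phi>\pi/2\}.
\end{align*}
On $\Gamma_1$, either $\dot r<0$, or $\phi=\pi/2$ and $\dot\phi>0$; so the pursuer enters $\cP$. On $\Gamma_2$ we have $\dot\phi=-1/K$, and on $\Gamma_3$ we have $\dot r>0$; so it stays outside $\cP$. At $\tau=3K$, the assigned formula gives $\dot\tau=-1$. At $\tau=H$, it gives $\dot\tau=-1+\psi(g)$, where $g$ is continuous and $g(t_0)=0$. This proves local existence. Poses are Lipschitz in time, so a maximal solution can end only when some $r_i$ vanishes.
\end{proof}

The next three lemmas hold for every graph. A \emph{visit} to a zone is a maximal time interval spent in it.

\begin{Lemma}\label{lem:pass}
A visit to $\cP$ lasts at most $3K$, and ends at the target or on $r=2K$. If it begins at a positive time, then it begins on $\Gamma_1$, and ends at the target or in $\cA$.
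\end{Lemma}
\begin{proof}
In $\cP$ we have $u\le0$, so $\dot\xi\le-1$. As $-2K<\xi<K$ there, the visit lasts at most $3K$. If it ends with $\xi<0$, it ends on $\Gamma_3$. Otherwise $\xi>0$ during the visit, so $r$ is less than $K$ and decreasing, and the visit can end only at the target.

Let the visit begin at $t_0>0$. It cannot begin on $\Gamma_3$, near which $r$ increases. Suppose that it begins on $\Gamma_2$. Nearby states with $\phi\le\pi/2$ lie in $\cC$ and have $\dot\phi<0$. Hence $\phi\ge\pi/2$ on a short interval ending at $t_0$. At any time in this interval with $\phi>\pi/2$, we have $r<r(t_0)\le2K$; the pursuer is then in $\cP$, where $\dot\phi\ge0$. So $\phi$ could not have come down to $\pi/2$, and therefore $\phi\equiv\pi/2$ on the interval. This contradicts $\dot\phi<0$.

The visit thus begins on $\Gamma_1$. While $\xi\ge0$, we have $\eta\le r\le K$. Afterwards, $u=0$ and $\eta$ is constant. On reaching $r=2K$, we therefore have $\phi\ge5\pi/6$, and
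\[
\tau\ge2K+(5\pi/6-1/2)K>4K\ge H .
\]
\end{proof}

\begin{Lemma}\label{lem:cycle}
The following hold for each pursuer.
\begin{itemize}
\item[(a)] Almost everywhere, $\dot\tau\le-1$ in $\cA$, $\dot\tau=-1+\psi(g)$ in $\cB$, and $\dot\tau=-1$ in $\cC$. From time $3K$ on, the only changes of zone are $\cA\to\cB\to\cC\to\cP\to\cA$.
\item[(b)] If it leaves $\cB$ at time $t$, then $z(t+2K)=(K,0)$.
\item[(c)] If it is outside $\cB$ at a time $t\ge3K$, it next enters $\cB$ no later than $\max\{t+11K/2,\,T^*-H\}$, unless the engagement ends first.
\item[(d)] If $d_i\ge16K$, pursuer $i$ is in $\cA$ throughout $[0,d_i-H]$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The equalities follow from \eqref{eq:taudot} and \eqref{eq:law}. In $\cA$ with $\phi>0$,
\begin{equation}\label{eq:turn}
K\dot\phi\le1/2-K\omega\le-13/2,
\end{equation}
so $b\le4J$ gives $\dot\tau\le-1$. In $\cA$ with $\phi=0$, $\dot\tau=-1$. In $\cB$ we have $g\le H-\tau$, so $\dot\tau<0$ when $\tau$ is near $H$. Outside $\cP$, therefore, $\tau$ cannot reach $3K$ or $H$ from below. A visit to $\cP$ that begins at time $0$ is over by time $3K$. Lemma \ref{lem:pass} and $\Gamma_1\subset\cC$ give the remaining transitions.

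(b) Since $\dot\tau=-1$ and $\tau\ge K$ in $\cC$, the pursuer goes on to enter $\cP$, and it does so on $\Gamma_1$. It had $r\ge2K$ at time $t$. After the last instant at which $r=2K$, and until it enters $\cP$, we have $e=0$. During this period, $\dot\phi=-1/K$ while $\phi>0$, and $\phi$ stays at zero once it gets there. While $\phi>0$, the quantity $r-K\sin\phi$ is constant, and it is at least $K$. So $\phi=0$ when $r=K$. At that instant $\tau=K$, which is $2K$ less than its value at time $t$.

(c) A visit to $\cC$ lasts at most $2K$, and a visit to $\cP$ at most $3K$. By \eqref{eq:turn}, a pursuer that has spent time $K/2$ in $\cA$ has $\phi=0$ for the rest of that visit. If the visit began on $r=2K$, this would give $\tau=r\le5K/2<H$. Such a visit therefore lasts at most $K/2$. The only other possible visit to $\cA$ begins at time $0$, and during it the pursuer follows a minimum-time path. Once $\phi=0$, we have $\tau=r=d_i-t$. So this visit ends by $\max\{K/2,d_i-H\}$.

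(d) By \eqref{eq:dbound} and \eqref{eq:ineq}, $r_i(0)\ge13K$. The turn takes at most $K/2$, so it is completed with $r>H$. After it, $\tau=d_i-t$.
\end{proof}

Consensus will be reached in the variables
\[
s_i(t)=t+c_i(t).
\]

\begin{Lemma}\label{lem:signal}
On $[3K,t_f)$, each $s_i$ is locally Lipschitz and satisfies $\dot s_i\ge\psi(g_i)\ge0$ a.e. On any subinterval in which all the pursuers are in $\cB$, $\max_i s_i$ is constant.
\end{Lemma}
\begin{proof}
The signal is continuous across $\cA\to\cB$, $\cB\to\cC$ and $\cP\to\cA$. It is also continuous across $\cC\to\cP$, since $\tau<2K$, and hence $c=W$, near $\Gamma_1$. Each cycle of zones takes time at least $2K$, so $s_i$ is locally Lipschitz.

Where $c_i=W$, we have $g_i=0$ and $\dot s_i=1$ a.e. In $\cC$ with $c_i<W$, we have $\dot s_i=1+\Lambda$. In $\cB$, we have $\dot s_i=\psi(g_i)$. This proves the inequality. Finally, the derivative of $\max_i s_i$ equals, a.e., that of a maximising $s_i$, and a maximiser has $g_i=0$.
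\end{proof}

\section{Consensus in static graphs}\label{sec:static}
We begin with two properties of a fixed path. They are stated so that they also apply to switching graphs. The first says that a delay crosses the whole path in time $h$, whatever the number of its edges.

\begin{Lemma}\label{lem:path}
Let $3K\le t_1<t_2<t_f$. If a directed path from $i$ to $j$ is present for a total time of at least $h$ in $[t_1,t_2]$, then $s_i(t_2)\ge s_j(t_1)$.
\end{Lemma}
\begin{proof}
We may take the path to be simple. List its nodes backwards as $j=k_0,\dots,k_p=i$, where $p<N$. Let $I\subset[t_1,t_2]$ be the set of times at which it is present, and let $\nu(t)$ be the measure of $I\cap[t_1,t]$. Define
\[
f_m(t)=\big(s_j(t_1)-s_{k_m}(t)\big)_+ .
\]
By Lemma \ref{lem:signal}, each $f_m$ is nonincreasing, $f_m\le W$ and $f_0\equiv0$. If $t\in I$ and $f_m>f_{m-1}$, then $g_{k_m}\ge f_m-f_{m-1}$. Hence, a.e. where $f_m>f_{m-1}$,
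\begin{equation}\label{eq:deficit}
\dot f_m\le-\psi(f_m-f_{m-1})\,\dot\nu .
\end{equation}

Put $F=(W-\Lambda\nu)_+$. We show by induction on $m$ that $f_m\le F+m\varepsilon$. This holds for $m=0$, and for all $m$ at time $t_1$. Wherever $f_m>F+m\varepsilon$, the induction hypothesis gives $f_m-f_{m-1}>\varepsilon$, so $\dot f_m\le-\Lambda\dot\nu\le\dot F$ a.e. Thus $f_m-F-m\varepsilon$ cannot become positive.

When $\nu=3h/4$, we have $F=0$, and so $f_m\le m\varepsilon$. From then on, once $f_{m-1}=0$, \eqref{eq:deficit} makes $f_m$ vanish by the time $\nu$ has grown by a further
\[
\int_0^{m\varepsilon}\frac{df}{\psi(f)}=\frac{(m+1)\varepsilon}{\Lambda}\le\frac{N\varepsilon}{\Lambda}.
\]
The sum over $m=1,\dots,p$ is at most $N^2\varepsilon/\Lambda=h/4$. Hence $f_p(t_2)=0$.
\end{proof}

The second property concerns the final part of the flight. When $t_f<\infty$, we write
\[
t'=(t_f-K)_+,\qquad \zeta(t)=(t_f-t,0).
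\]

\begin{Lemma}\label{lem:final}
(a) Let $t_f<\infty$ and $z_i(t_1)=\zeta(t_1)$ for some $t_1\in(t',t_f]$. Then $z_i=\zeta$ on $[t',t_1]$. If, in addition, a path from $i$ to $j$ is present on a nonempty interval $(\alpha,\beta)\subset(t',t_1)$, then $z_j=\zeta$ on $[t',\beta]$.

(b) If $z_i(t_0)=(\rho,0)$ for all $i$, where $0<\rho\le K$, then the interception is simultaneous and $t_f=t_0+\rho$.
\end{Lemma}
\begin{proof}
(a) Since $|\dot r_i|\le1$, we have $r_i(t)\le t_f-t<K$ on $(t',t_1]$. So pursuer $i$ is in $\cP$, where $\dot\eta_i=-u_i\xi_i\ge0$. As $\eta_i\ge0$ and $\eta_i(t_1)=0$, we get $\eta_i\equiv0$ and $\dot\xi_i=-1$. Thus $z_i=\zeta$ on $[t',t_1]$.

Now $\dot\eta_i=0$ and $\xi_i>0$ force $u_i=0$, and hence $\Delta_i=0$, a.e. on $(t',t_1)$. By continuity, the next node of the path agrees with $\zeta$ on $[\alpha,\beta]$. By the first assertion, it agrees with $\zeta$ on $[t',\beta]$. We repeat this along the path.

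(b) Just after $t_0$, all the pursuers have $r<K$. There, the right-hand side of \eqref{eq:cart} under \eqref{eq:law} is Lipschitz in $(z_1,\dots,z_n)$. The common straight flight $z_i=(t_0+\rho-t,0)$ solves these equations, so it is the only solution.
\end{proof}

The rest of the analysis uses the graph only through the following two properties.

\begin{definition}
Along a given solution, pursuer $j$ is \emph{influential} if
\begin{itemize}
\item[(P1)] $s_i(t+D)\ge s_j(t)$ for all $i$ and all $t\ge3K$ with $t+D<t_f$;
\item[(P2)] $z_j(t')=\zeta(t')$ if $t_f<\infty$.
\end{itemize}
\end{definition}

\begin{Lemma}\label{lem:sync}
Suppose that an influential pursuer has signal $W$ at a time $t_*\ge3K$, and that $t_*+D<t_f$.
\begin{itemize}
\item[(a)] No pursuer leaves $\cB$ at time $t_*+D$.
\item[(b)] If all the pursuers are in $\cB$ throughout $(t_*,t_*+D]$, then the interception is simultaneous and $t_f=t_*+H$.
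\end{itemize}
\end{Lemma}
\begin{proof}
By (P1), $s_i(t_*+D)\ge t_*+W$ for all $i$. So $c_i(t_*+D)\ge W-D>0$, whereas a pursuer leaves $\cB$ only with $c=0$. This proves (a).

For (b), Lemma \ref{lem:signal} shows that $\max_i s_i$ keeps the value $t_*+W$ as long as all the pursuers are in $\cB$. Every $s_i$ has this value at $t_*+D$, and it is nondecreasing. Hence all the signals are equal to $t_*+W-t$ from then until they vanish at $t_*+W$. By continuity of the signals, $\psi(g_i)<1$ for a short time afterwards. Every $\tau_i$ therefore keeps decreasing, and all the pursuers leave $\cB$ at $t_*+W$. By Lemma \ref{lem:cycle}(b), they are all at $(K,0)$ at time $t_*+W+2K$. Lemma \ref{lem:final}(b) completes the proof.
\end{proof}

\begin{Lemma}\label{lem:leader}
If a leader is influential and $T^*\ge16K$, then the interception is simultaneous and $t_f=T^*$.
\end{Lemma}
\begin{proof}
If $t_f<\infty$, (P2) shows that the leader could reach the target at $t_f$ by flying straight from time $t'$. So $t_f\ge T^*$ in any case.

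Put $t_*=T^*-H\ge12K$. By Lemma \ref{lem:cycle}(d), the leader has signal $W$ on $[0,t_*]$. By Lemma \ref{lem:sync}(a), no pursuer leaves $\cB$ during $[3K+D,t_*+D]$. By Lemma \ref{lem:cycle}(c), a pursuer that is outside $\cB$ at time $3K+D$ enters it no later than $\max\{17K/2+D,t_*\}=t_*$. All the pursuers are thus in $\cB$ throughout $(t_*,t_*+D]$, and Lemma \ref{lem:sync}(b) applies.
\end{proof}

When there is no distant leader, a pursuer that has left the band too early takes over its role.

\begin{Lemma}\label{lem:all}
If every pursuer is influential, then the interception is simultaneous and $t_f\le\max\{T^*,16K\}$.
\end{Lemma}
\begin{proof}
If $t_f<\infty$, the interception is simultaneous by (P2) and Lemma \ref{lem:final}(b). It remains to rule out
\begin{equation}\label{eq:contra}
t_f>\max\{T^*,16K\}.
\end{equation}
Assume \eqref{eq:contra}, and call a time \emph{saturated} if $\max_i c_i=W$ at that time.

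\textit{Step 1: There is $t_a\in[3K,3K+17D/4]$ such that all of $[t_a,t_a+2D]$ is saturated.} If $t_a=3K$ does not work, take an unsaturated $t_1\in[3K,3K+2D]$. At $t_1$, all the pursuers are in $\cB\cup\cC$ with signals below $W$. While all of them are in $\cB$, $\max_i c_i$ falls at unit rate. So, at some time in $[t_1,t_1+W]$, a pursuer is in $\cC$ with $c<W$. Its signal rises at rate $\Lambda$, and reaches $W$ at a time
\[
t_a\le t_1+W+3h/4\le3K+17D/4 .
\]
At $t_a$, it has $\tau=3K-3h/4\ge5K/2$. Since $\tau<2K$ on $\Gamma_1$, it spends at least $K/2$ more in $\cC$. It then spends at least $K$ in $\cP$, because $r$ must go from $K$ to $0$ or $2K$. Its signal is therefore $W$ for a time of at least $3K/2>2D$.

\textit{Step 2: The saturated period ends.} Let $t_*$ be the right endpoint of the longest saturated interval that starts at $t_a$, so that $t_*\ge t_a+2D$. Put
\[
t_2=\max\{t_a+D+11K/2,\ T^*-H\}.
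\]
Since $D\le2K/3$ and $H\le4K$,
\begin{equation}\label{eq:t2}
t_2+H\le\max\{16K,T^*\}<t_f .
\end{equation}
Suppose that $t_*>t_2$. By Lemma \ref{lem:sync}(a), no pursuer leaves $\cB$ during $[t_a+D,t_2+D]$. By Lemma \ref{lem:cycle}(c), those outside $\cB$ at $t_a+D$ enter it by $t_2$. The times just after $t_2$ are then unsaturated, a contradiction. Hence $t_*\le t_2$. By continuity, $t_*$ is saturated, and by Lemma \ref{lem:sync}(a), no pursuer leaves $\cB$ during $[t_a+D,t_*+D]$.

\textit{Step 3: All the pursuers are then in the band.} There are unsaturated times $t\in(t_*,t_*+D)$ arbitrarily close to $t_*$. A pursuer outside $\cB$ at such a time would be in $\cC$ with $\tau>3K-3h/4$. By Lemma \ref{lem:cycle}(a), it would have left $\cB$ during $(t-D,t)\subset[t_a+D,t_*+D]$, which Step 2 excludes. So all the pursuers are in $\cB$ at these times, and hence throughout $(t_*,t_*+D]$. Lemma \ref{lem:sync}(b) gives $t_f=t_*+H\le t_2+H$, which contradicts \eqref{eq:t2}.
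\end{proof}

\begin{theorem}\label{thm:static}
Consider $n\le N$ pursuers with kinematics \eqref{eq:kin}, turn-rate limits $\omega_i\ge\omega$ and arbitrary initial poses, connected by a static digraph. Apply the admissible law \eqref{eq:law} with $D=h=4/\omega$. The following hold for every solution.
\begin{itemize}
\item[(a)] If a leader is globally reachable and $T^*\ge112/\omega$, the interception is simultaneous and $t_f=T^*$, the least possible time.
\item[(b)] If the digraph is strongly connected, the interception is simultaneous and $T^*\le t_f\le\max\{T^*,112/\omega\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $K=7/\omega$. Let $j$ be globally reachable. Lemma \ref{lem:path} on $[t,t+h]$ gives (P1). If $t_f<\infty$, some pursuer $i$ has $z_i(t_f)=\zeta(t_f)$, and Lemma \ref{lem:final}(a), applied to a path from $i$ to $j$, gives (P2). So $j$ is influential, and Lemmas \ref{lem:leader} and \ref{lem:all} apply.
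\end{proof}

\section{Consensus in switching graphs}\label{sec:switching}
In a switching graph, a pursuer that starts on its final straight run could reach the target before it senses anyone. We exclude these initial poses.

\begin{assump}\label{ass}
No pursuer has both $\theta_i(0)=0$ and $r_i(0)<K$.
\end{assump}

This is weaker than the condition $\theta_i(0)\notin\{0,\pi\}$ in \cite[Assumption 1]{source}.

\subsection{Uniformly jointly connected graphs}
\begin{theorem}\label{thm:switching}
Consider $n\le N$ pursuers with kinematics \eqref{eq:kin} and turn-rate limits $\omega_i\ge\omega$, under Assumption \ref{ass} and the admissible law \eqref{eq:law}. Let
\[
T_0=16K=\max\Big\{24D,\ \frac{112D}{\omega h}\Big\}.
\]
The following hold for every solution.
\begin{itemize}
\item[(a)] If a leader is $(D,h)$-reachable and $T^*\ge T_0$, the interception is simultaneous and $t_f=T^*$, the least possible time.
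\item[(b)] If every node is $(D,h)$-reachable, the interception is simultaneous and $T^*\le t_f\le\max\{T^*,T_0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:leader} and \ref{lem:all}, it suffices to show that a $(D,h)$-reachable node $j$ is influential.

For (P1), take the chain of Definition \ref{def:reach} for $i$ on $[t,t+D]$. Lemma \ref{lem:path} gives $s_{k_q}(t_q)\ge s_{k_{q-1}}(t_{q-1})$ for each $q$. Hence $s_i(t+D)\ge s_j(t)$.

For (P2), let pursuer $i$ reach the target at $t_f$. By Lemma \ref{lem:final}(a), $z_i=\zeta$ on $[t',t_f]$. If $t_f<K$, then $z_i(0)=(t_f,0)$, which Assumption \ref{ass} excludes. So $t'=t_f-K$, and $t'+D<t_f$. Take the chain for $i$ on $[t',t'+D]$. We show by downward induction that $z_{k_q}=\zeta$ on $[t',t_q]$. This holds for $q=m$. The path from $k_q$ to $k_{q-1}$ is present on some open subinterval of $[t_{q-1},t_q]$, so Lemma \ref{lem:final}(a) gives the claim for $q-1$. The case $q=0$ is (P2).
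\end{proof}

\begin{Remark}
The law has no memory. If pursuers join or leave finitely many times before any of them reaches the target, Theorem \ref{thm:switching} applies from the last change, provided that its hypotheses hold for the group and the poses at that time.
\end{Remark}

\subsection{Feasible desired times of impact}
A single pursuer with a clock can impose a later time on the group.

\begin{corollary}
Let Assumption \ref{ass} hold, let $N\ge n+1$, let $j$ be $(D,h)$-reachable, and let $t_d\ge\max\{T^*,T_0\}$. If pursuer $j$ adds a virtual out-neighbour with $z(t)=(t_d-t,0)$, then the interception under \eqref{eq:law} is simultaneous and $t_f=t_d$.
\end{corollary}
\begin{proof}
The virtual node senses only itself, and its straight flight satisfies \eqref{eq:law} in every zone. It is a leader of the enlarged group. It is $(D,h)$-reachable, since any path ending at $j$ can be extended by the permanent new edge. Theorem \ref{thm:switching}(a) applies.
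\end{proof}

\subsection{Limits for all distributed laws}
We now allow any deterministic admissible law, with memory and arbitrary messages. We call it \emph{distributed} if the motion of $i$ on $[0,t]$ is independent of the initial pose of $j$ whenever the union of the graphs over $[0,t]$ has no path from $i$ to $j$. Part (c) below is an instance of the gap described in \cite{ding}.

\begin{theorem}\label{thm:limits}
Let $n\ge2$ and $\omega=\min_i\omega_i$.
\begin{itemize}
\item[(a)] Suppose that $j$ is not globally reachable in a static digraph, and let $M>0$. No distributed law gives simultaneous interception from all initial poses for which $j$ is a leader and $T^*\ge M$.
\item[(b)] There is a switching graph in which all nodes are $(D,h)$-reachable and the following holds. Any distributed law that gives simultaneous interception from all initial poses satisfying Assumption \ref{ass} has $t_f\ge D-h$ from each of them.
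\item[(c)] There are initial poses satisfying Assumption \ref{ass}, with $T^*$ arbitrarily small, from which no admissible controls give simultaneous interception by time $\pi/\omega$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $i$ have no path to $j$, and take such initial poses with simultaneous interception at time $t_f$. Move $j$ so that $r_j(0)>t_f$. Then $j$ is still a leader and $T^*\ge M$. The motion of $i$ is unchanged, so the target is reached by time $t_f$, before $j$ can arrive.

(b) Let the graph have only self-loops on $[0,D-h)$, and let it be complete afterwards. All nodes are $(D,h)$-reachable. If $t_f<D-h$ for some initial poses, move pursuer $2$ so that $r_2(0)>\max\{t_f,K\}$. The motion of pursuer $1$ is unchanged, which gives the same contradiction.

(c) Let $\omega_1=\omega$. Place each pursuer on a circle of its minimum turning radius through the target, at flight time $\rho$ from it for pursuer $1$, and $4\rho$ for the others. For small $\rho>0$, all lead angles are nonzero, $T^*\le4\rho$, $r_1(0)\le\rho$ and $r_2(0)\ge2\rho$. In a flight of duration $t\le\pi/\omega$, pursuer $1$ advances along its heading at time $t/2$ by at least
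\[
V_1\int_{-t/2}^{t/2}\cos(\omega v)\,dv\ge\frac{2V_1t}{\pi}.
\]
It can therefore be at the target at such a time only if $t\le\pi\rho/2<2\rho$, which is too early for pursuer $2$.
\end{proof}

By (b) and (c), any guarantee of the form in Theorem \ref{thm:switching}(b) needs $T_0\ge\max\{D-h,\pi/\omega\}$. With $\omega=\min_i\omega_i$, our threshold is thus within a factor $112/\pi$ of the best possible for static graphs. For switching graphs with $1/\omega\le h\le D/2$, it is within a factor $224$.

\section{Illustrative examples}\label{sec:examples}
The following cases are worked out in closed form and are not simulations. In all of them, $\omega_i=1$ rad/s, and $r$, $\xi$ and $\eta$ are in seconds.

\subsection*{Case 1: Time of interception}
Two pursuers sense each other, with $r_1=r_2=120$, $\theta_1=\pi/6$ and $\theta_2=5\pi/6$. The law in \cite{source} intercepts at $\tilde t_2(0)=200\pi\approx628$ s, and this time tends to infinity as $\theta_2\to\pi$. Here $120\le T^*\le120+2\pi$ for every $\theta_2$. By Theorem \ref{thm:static}, the law \eqref{eq:law} intercepts at $T^*<127$ s.

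\subsection*{Case 2: Lateral acceleration}
Keep pursuer $1$, for which $\tilde t_1(0)=40\pi$, and start pursuer $2$ at $z_2=(40\pi-\pi\eta/2,\eta)$ with small $\eta>0$. On a straight line, $t+\tilde t_2$ increases at rate $2(1-\theta_2\cot\theta_2)>0$, and it reaches $40\pi$ when $\xi_2=0$. The law in \cite{source} then switches to an arc with turn rate $2/\eta$, which is $200$ rad/s for $\eta=0.01$. The law \eqref{eq:law} intercepts at $T^*$ with turn rates of at most $1$ rad/s.

\subsection*{Case 3: A graph that is never connected}
Let the edges of a directed ring on $n\ge3$ nodes be switched on one at a time, in rotation, each for time $h$. No node is ever globally reachable, so the results of \cite{source,xiao} do not apply. Every node is $(n(n-1)h,h)$-reachable, so Theorem \ref{thm:switching}(b) gives simultaneous interception under Assumption \ref{ass}.

\section{Conclusion}\label{sec:conclusion}
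In this paper, we gave a memoryless law with bounded lateral acceleration for the simultaneous interception of a stationary target. It succeeds from all initial poses on strongly connected static digraphs, and under Assumption \ref{ass} on switching digraphs whose nodes are all $(D,h)$-reachable. When $T^*$ is at least an explicit threshold, the interception time is the centralised optimum, and only a leader has to be reachable.

We have not optimised the constants, and the analysis assumes exact measurements and point capture. In particular, a pursuer that flies past the target may miss it by an arbitrarily small distance. It remains open whether the bound $N$ can be removed from the gain, whether the term $D/(\omega h)$ is necessary for short contacts, and how a positive capture radius and sensor noise can be accommodated.

\end{document}
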